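# On the Arity Cost of Fixed Precision in Hypergraph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergraph neural networks of arity $B$ have the distinguishing power of the $(B-1)$-dimensional Weisfeiler–Leman test, provided their features can grow with the input. We ask how much additional arity a network needs to reach the same power at fixed precision. At constant depth, the answer is exactly a factor of two: for every $B\ge2$, arity $2B$ is necessary and sufficient. In particular, two rounds of ordinary color refinement require arity four. For $B\ge3$, the threshold also survives polylogarithmic depth, width and precision. At arity $2B-1$, their product must be at least $n^{1-1/(B-1)-o(1)}$ on $n$-node hypergraphs, while depth $O(n)$ suffices at fixed precision. The lower bounds use inputs whose symmetry limits the information that a network can move between two components.

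## 1 Introduction

Arity and precision are two basic resources of a hypergraph neural network. Luo, Mao, Tenenbaum and Kaelbling [1] study both for Neural Logic Machines (NLMs) [2]. They obtain an arity hierarchy by relating NLMs of arity $B$ to the $(B-1)$-dimensional Weisfeiler–Leman (WL) test. They also show that a fixed-precision NLM that fits a realizable task on all sufficiently small inputs generalizes to inputs of every size.

These two results do not immediately combine. The usual simulations of the WL test store its colors in the features, and the number of colors is unbounded. Accordingly, the hierarchy in [1] treats fixed and unbounded precision separately. This paper connects the two: *what arity does a fixed-precision network need in order to make every distinction that unbounded-precision networks of arity $B$ can make?*

Since comparing two tuples can often be done one coordinate at a time, one might expect a small additive overhead. We show that, at constant depth, the arity must double. The upper bound of $2B$ adapts a classical construction from finite model theory. Our main contribution is the matching lower bound.

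Furthermore, for $B\ge3$ we prove a polynomial lower bound at every arity below $2B$. It allows arbitrary update functions, chosen separately for each input size, and it covers sum aggregation. At arity $2B-1$ we give a network of linear depth, which comes within a factor $n^{1/(B-1)+o(1)}$ of the lower bound. To our knowledge, earlier lower bounds on the cost of simulating the WL test by a neural network concern only networks whose states are attached to nodes.

## 2 Hypergraph Neural Networks and Their Distinguishing Power

A *hypergraph* consists of a set $V$ of $n$ nodes and relations of arity at most $B$, drawn from a fixed finite signature. The *atomic type* of a tuple records the equalities and relations that hold among its entries.

An NLM of arity $m$ keeps a state $T_\ell(\bar v)$ at layer $\ell$ for every $\bar v\in V^j$, $0\le j\le m$. The state $T_0(\bar v)$ is a function of the atomic type. Each layer expands, reduces and permutes:

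$$
\begin{aligned}
U_\ell(\bar v)&=\Big(T_\ell(v_1,\dots,v_{j-1}),\ T_\ell(\bar v),\ \mathrm{Agg}\{\!\{T_\ell(\bar vz):z\in V\}\!\}\Big),\\
T_{\ell+1}(\bar v)&=\mathrm{NN}_{\ell,j}\big((U_\ell(\sigma\bar v))_{\sigma\in S_j}\big).
\end{aligned}\tag{2.1}
$$

The first component of $U_\ell$ is omitted when $j=0$, and the last when $j=m$. A higher-order GNN on $(m-1)$-tuples can be run as an NLM of arity $m$ and twice the depth [1, Appendix A.3], so our lower bounds cover those models too.

An NLM has *fixed precision* if its states lie in a finite set of rational vectors and neither this set nor its update functions depend on $n$. Unless we say otherwise, each channel uses one of the two fixed-precision aggregators proposed in [1]: the maximum, or the mean rounded to a fixed number of digits. We round down.

The *color* $\chi_\ell(\bar v)$ is the state obtained at arity $B$ when the initialization, $\mathrm{Agg}$ and $\mathrm{NN}$ are all identity maps. Write $\mathrm{NLM}[D,B]$ for the unbounded-precision family of depth $D$ and arity $B$. Some member of this family separates nodes $u,v$ of a given input exactly when $\chi_D(u)\ne\chi_D(v)$. Indeed, every state is a function of the color, and on a given input the colors can be computed with sums of one-hot vectors.

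A fixed-precision network has too few states to output colors. It can still report, for each pair of nodes, whether their colors agree.

**Definition 2.1 (Matching).** A network that outputs a bit for each pair $(u,v)$ *matches* $\mathrm{NLM}[D,B]$ if, on every input,

- it outputs $0$ whenever $\chi_D(u)\neq\chi_D(v)$, and
- it outputs $1$ whenever an automorphism maps $u$ to $v$.

It matches *exactly* if it outputs $1$ precisely when $\chi_D(u)=\chi_D(v)$.

Our constructions match exactly, and our lower bounds assume only matching. In particular, the lower bounds apply to any network whose node embeddings separate all nodes of different colors, since one more layer can test two embeddings for equality.

## 3 Expressiveness at Fixed Precision

Our main result determines the least arity.

**Theorem 3.1 (Arity Doubling).** *Let $B\ge2$ and $D\ge2B+2$. For every signature of arity at most $B$, a constant-depth fixed-precision NLM of arity $2B$ matches $\mathrm{NLM}[D,B]$ exactly. For some such signature, no constant-depth fixed-precision NLM of smaller arity matches $\mathrm{NLM}[D,B]$.*

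Since a network can leave its higher arities unused, this follows from Theorems 3.2, 3.3 and 3.4 below.

**Upper Bounds.** We begin with the two constructions.

**Theorem 3.2 (Simulation).** *Fix $B\ge2$ and a signature. Fixed-precision NLMs with mean aggregation match $\mathrm{NLM}[D,B]$ exactly*

1. *at arity $2B$ and depth $O(D)$, using one recurrent layer independent of $D$ and $n$;*
2. *at arity $2B-1$ and depth $O(n)$, for each fixed $D$.*

*Proof sketch.* The first network stores the relation "these two tuples have the same color." The second stores an ordering of the colors of $(B-1)$-tuples, and compares multisets by stepping through them in sorted order. Appendix A gives the details.

**Lower Bounds on Hypergraphs.** For $B\ge3$, we only need to limit the information passed through the aggregator.

**Definition 3.1 (Aggregation Cost).** A network has *aggregation cost* $c$ on $n$-node inputs if each of its aggregators has a summary map $\mu$, from multisets of at most $n$ states to $\{0,1\}^c$, such that $\mathrm{Agg}(Y\uplus Z)$ is determined by $Y$ and $\mu(Z)$.

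Every aggregator on a fixed finite state set has cost $O(\log n)$: take $\mu$ to be the histogram. Sum, mean and maximum on $W$ channels of $P$-bit fixed-point numbers have cost $O(W(P+\log n))$.

**Theorem 3.3 (Arity–Depth–Precision Trade-off).** *Let $B\ge3$, $D\ge2B+2$ and $B\le m\le2B-1$. Consider hypergraphs with three relations, of arities $2$, $3$ and $B$. If an NLM of arity $m$, depth $L$ and aggregation cost $c$ matches $\mathrm{NLM}[D,B]$ on all $n$-node inputs, then*

$$
Lc\ \ge\
\begin{cases}
n^{\,B-\lfloor m/2\rfloor-o(1)}&\text{if }m\le2B-2,\\
n^{\,1-1/(B-1)-o(1)}&\text{if }m=2B-1.
\end{cases}
$$

*The update functions are arbitrary, and the whole network may depend on $n$.*

*Proof sketch.* Two players each hold one component of the input and simulate the network to decide whether the components are equal. The nodes are words of length $d$, and permuting the $d$ positions is an automorphism. The players need to exchange summaries only once per orbit of tuples with few entries on each side. With the right alphabet size there are few such orbits, but many colors of $B$-tuples. The full proof is in Appendix B.

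**Lower Bounds on Graphs.** The exponent $1-1/(B-1)$ vanishes at $B=2$, the case of ordinary message passing. This case needs a different argument.

**Theorem 3.4 (Color Refinement Needs Arity Four).** *For $D\ge3$, no constant-depth fixed-precision NLM of arity $3$ matches $\mathrm{NLM}[D,2]$ on simple undirected unlabeled graphs. The obstruction is already a pair of nodes separated by two rounds of color refinement.*

*Proof sketch.* We encode $\binom N2$ integers in the degrees between $N$ classes of nodes, using directions in an affine plane. When the integers grow rapidly, the network's states are first-order definable from the order of the classes. A small perturbation can then affect only comparisons whose leading parts cancel. We show that these comparisons impose $O(N)$ linear conditions, so some perturbation goes undetected. The full proof is in Appendix C.

## 4 Learning and Generalization at Fixed Precision

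Theorem 3.1 identifies the arity at which the enumerative training of [1] can learn the WL partition. A *fixed-precision family* fixes the arity, depth, state set and aggregators, and leaves the initialization, update and output functions free.

**Corollary 4.1 (Enumerative Training).** *Take $B$, $D$ and a hard signature from Theorem 3.1, and let $f(u,v)=[\chi_D(u)=\chi_D(v)]$. For some fixed-precision family of arity $2B$ and some $N$, there are members that fit $f$ on all inputs with at most $N$ nodes, and every such member computes $f$ on all inputs. For every fixed-precision family of smaller arity, there is an $N$ for which no member fits $f$ on these inputs.*

*Proof.* As in [1, Theorem 4.1], a family realizes finitely many functions. For each one other than $f$, choose an input on which it errs, and let $N$ bound the sizes of these inputs. A member then fits the training set exactly when it computes $f$. Apply Theorem 3.1. ∎

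## 5 Related Work

Xu et al. [3] and Morris et al. [4] related GNNs to the WL test, whose logical characterization appears in Cai, Fürer and Immerman [5]. Bravo et al. [6] match color refinement on all graph sizes using real-valued features. Kojelis and Lutz [7] do so with rational weights, assuming Schanuel's conjecture, and Rosenbluth and Grohe [8] use recurrence. These constructions all have infinitely many possible states. Aamand et al. [9] give a randomized simulation with $O(\log n)$-bit messages, together with a logarithmic lower bound. Khalife and Basu [10] show that fixed networks with piecewise polynomial activations cannot match two rounds.

The closest lower bound is that of Cui et al. [11], which follows the communication approach of Loukas [12]. They reduce from Equality to show that deterministic message-passing simulation of a WL step needs a depth–width–precision product linear in the number of edges. Theorem 3.3 also reduces from Equality. Their argument uses a communication bottleneck in the input graph. An NLM has no such bottleneck, because it keeps states on all tuples, and we use symmetry to create one.

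Defining type equivalences and type orderings by cardinality comparisons is classical; see Otto [13]. Theorem 3.2(1) is this idea with the variables counted, and we claim no novelty for it. Part (2) refines the ordering construction to save a variable. Grohe [14] proves arity hierarchies for fixed-point logics, which do not address precision. Our hard instances use two familiar objects: types of words from information theory [15], and the amorphic association schemes of affine planes [16].

## 6 Conclusion

At constant depth, keeping the distinguishing power of arity $B$ at fixed precision takes arity exactly $2B$. The lower bounds concern deterministic networks without node identifiers. For $B\ge3$ our hard inputs contain $B$-ary hyperedges, and we do not know whether the same threshold holds on ordinary graphs. For $B=2$ the proof works on graphs, but it is specific to mean and max aggregation. We also leave open whether, for $B\ge3$, a fixed-precision network of arity below $2B-1$ can succeed when its depth is unrestricted.

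# Appendix

Appendix A constructs the two networks of Theorem 3.2. Appendix B proves the trade-off for $B\ge3$, and Appendix C treats $B=2$.

Throughout, "determines" refers to a function that is the same for all tuples and inputs. A *face* of a tuple is obtained by deleting one entry. By (2.1), $\chi_\ell(\bar v)$ determines the color $\chi_\ell$ of each permutation of $\bar v$, and:

- **(F1)** $\chi_{\ell+1}(\bar v)$ determines $\chi_\ell$ of $\bar v$ and of each of its faces.
- **(F2)** If $|\bar v|<B$, then $\chi_{\ell+1}(\bar v)$ determines $\{\!\{\chi_\ell(\bar vz):z\in V\}\!\}$.

## A Proof of Theorem 3.2: Simulation

Consider formulas built from equality and stored relations, using Boolean connectives and comparisons $\#z\,\varphi\le\#z\,\psi$. Here $\#z\,\varphi$ counts the nodes $z$ satisfying $\varphi$. Existential and universal quantification are special cases. The *width* of a formula is the largest number of free variables in a subformula, where the two sides of a comparison, including $z$, are counted together.

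**Lemma A.1.** *A formula of width at most $m$, over stored relations of arity at most $m$, can be evaluated in a constant number of layers by a fixed-precision NLM of arity $m$ with mean aggregation.*

*Proof.* Store each subformula in a Boolean channel indexed by its free variables. Expansion and permutation align variables, and equality is carried along from $T_0$. A comparison holds exactly when the rounded-down mean of $\psi-\varphi$ over $z$ is nonnegative. An atom with repeated variables is obtained by conjoining its relation with equalities and quantifying out the duplicates. All remaining operations are maps on finite sets of vectors, which ReLU networks compute exactly. ∎

A fixed list of such updates can be repeated by one recurrent layer, if every state carries a counter modulo the number of layers in one repetition.

### A.1 Arity $2B$

For $0\le j\le B$, store the relation $E_j(\bar u,\bar v)$ saying that the $j$-tuples $\bar u,\bar v$ have the same current color. Initially this is quantifier-free. For $j<B$, put

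$$
M_j(\bar u,\bar v):=\ \forall w\,\big(\#z\,E_{j+1}(\bar uw,\bar uz)\le\#z\,E_{j+1}(\bar uw,\bar vz)\big).
$$

This says that the multiset of colors of the tuples $\bar uz$ is contained in that of the tuples $\bar vz$. Both have $n$ elements, so it says that they are equal. Its width is $2j+2\le2B$.

By (2.1), the next $E_j$ is the conjunction, over all simultaneous permutations of $\bar u$ and $\bar v$, of $E_{j-1}$ on the prefixes, $E_j$ and $M_j$, omitting undefined terms. Lemma A.1 implements this update. After $D$ updates, output $E_1$.

### A.2 Arity $2B-1$

Let $k=B-1$. For each $j\le k$, store a total preorder on $V^j$ whose classes are the colors $\chi_\ell$. Also keep the preorder from the preceding round. Initially both are given by a fixed ordering of atomic types. These relations have arity at most $2k$.

There is no reduction into arity $B$. By induction, for $\ell\geq1$ the color $\chi_\ell$ of a $B$-tuple therefore carries exactly the same information as its atomic type together with $\chi_{\ell-1}$ of its faces. So for $|\bar u|=j\le k$, the color $\chi_\ell(\bar uz)$ is described by a bounded list of *keys*. Each key is either the atomic type or a stored color of a subtuple of length at most $k$. Order the colors lexicographically by their keys.

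Comparing $\bar uz$ with $\bar uz'$ in this order takes width $j+2\le2k+1$. We can thus maintain a pointer relation $P(\bar u,z)$ that first marks the least color class of extensions of $\bar u$ and advances by one class at each step.

At each step, compare the classes marked for $\bar u$ and $\bar v$, first by their keys and then by their sizes:

- Atomic types range over a fixed finite set, so they can be read separately for $\bar u$ and $\bar v$.
- A key given by a subtuple $s(\bar uz)$ is compared by
$$
\exists z\,\Big(P(\bar u,z)\wedge\exists z'\big(P(\bar v,z')\wedge s(\bar uz)\preceq s(\bar vz')\big)\Big).
$$
Since $s$ selects at most $k$ entries, this has width at most $2k+1$.
- Sizes are compared by $\#z\,P(\bar u,z)\le\#z\,P(\bar v,z)$, also of width at most $2k+1$.

For each pair $(\bar u,\bar v)$, record the outcome of the first comparison that is not a tie. The class sizes in each list sum to $n$, so neither list is a proper prefix of the other. After at most $n$ steps all pointers are empty, which the network can detect. The records now form a total preorder whose classes are the multisets in (F2).

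A lexicographic comparison of the components of (2.1) then gives the preorders for $\chi_{\ell+1}$. After $D$ rounds, freeze the state and output the equivalence on nodes. The depth is $O(Dn)$ and the arity is $2k+1=2B-1$. ∎

## B Proof of Theorem 3.3: Arity–Depth–Precision Trade-off

Write $x_+=\max(x,0)$, and set

$$
a=\Big\lfloor\frac{m-1}2\Big\rfloor,\qquad b=\Big\lfloor\frac m2\Big\rfloor,\qquad t=\min\Big\{b,\ B-1-\frac1{B-1}\Big\}.
$$

Then $a+b=m-1$ and $1\le a\le b\le B-1$. For a large integer $q$, let

$$
d=\lfloor q^t\rfloor,\qquad \Omega=[q]^d,\qquad \nu=|\Omega|=q^d.
$$

As $q\to\infty$, we have $d^d=\nu^{t+o(1)}$, while $2^{O(d)}$ and $(dq)^{O(1)}$ are $\nu^{o(1)}$. The choice of $t$ also gives

$$
d^{B-1}\le q^{B(B-2)}.\tag{B.1}
$$

### B.1 Few Orbits and Many Profiles

The group $S_d$ acts on the words in $\Omega$ by permuting positions. View a $j$-tuple of words as a $j\times d$ array. Its *type* is the multiset of its $d$ columns, so types correspond to orbits. The *profile* of a $B$-tuple is the list of the types of its $B$ faces. Let $\Pi$ be the set of profiles of $B$-tuples of distinct words.

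**Lemma B.1.** *For fixed $j$, there are at most $\nu^{(j-t)_++o(1)}$ orbits on $\Omega^j$.*

*Proof.* Since $d\ge q^t/2$, their number is

$$
\binom{q^j+d-1}{d}\le\big(e(1+q^j/d)\big)^d\le\big(3e\,q^{(j-t)_+}\big)^d.\qquad∎
$$

**Lemma B.2.** $|\Pi|\ge\nu^{B-t-o(1)}$.

*Proof.* Choose a tuple in $\Omega^B$ uniformly at random. Its columns are independent uniform points of $[q]^B$. Call $y\in[q]^B$ a *candidate* if, for every $h\in[B]$, some column agrees with $y$ outside coordinate $h$. The profile determines the set of candidates, and every column is a candidate.

A column that witnesses this condition for two values of $h$ equals $y$. Hence a candidate that is not a column has $B$ distinct witnesses. By a union bound and (B.1), the expected number of such candidates is at most

$$
q^B\cdot d^B\cdot q^{-B(B-1)}\le d.
$$

By Markov's inequality, with probability at least $1/2$ there are at most $3d$ candidates in total. The probability that two of the words coincide is at most $B^2/\nu\le1/4$.

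So at least $\nu^B/4$ tuples have distinct entries and at most $3d$ candidates. The profile of such a tuple is shared by at most $(3d)^d$ tuples, because every column must be a candidate. Therefore $|\Pi|\ge\nu^B/(4(3d)^d)$. ∎

### B.2 The Hypergraphs

For $\mathcal S\subseteq\Pi$, define $H(\mathcal S)$ as follows. Its nodes are the words in $\Omega$, the $d$ positions, the $q$ symbols, and a root $r$. Its relations are:

- $\mathrm{Root}(r,x)$ for every word $x$;
- $\mathrm{Sym}(x,i,s)$ for every word $x$, position $i$ and symbol $s\le x_i$;
- $R(\bar x)$ for every $B$-tuple of words whose profile is in $\mathcal S$.

Since $B\ge3$, any two entries of a $B$-tuple lie in a common face, so the profile determines whether they are equal. Thus every tuple in $R$ has $B$ distinct entries. For every $\mathcal S$, the group $S_d$ acts on $H(\mathcal S)$ by automorphisms.

Given $n$, take the largest $q$ with $2(\nu+d+q+1)\le n$. The ratio of consecutive values of $\log\nu$ tends to $1$, so $\nu=n^{1-o(1)}$. Let $G(\mathcal S,\mathcal S')$ be the disjoint union of $H(\mathcal S)$ and $H(\mathcal S')$, padded to $n$ nodes with isolated nodes. Call its roots $r$ and $r'$.

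**Lemma B.3.** *If $\mathcal S=\mathcal S'$, an automorphism maps $r$ to $r'$. Otherwise $\chi_{2B+2}(r)\ne\chi_{2B+2}(r')$.*

*Proof.* For the first statement, swap the copies. For the second, we apply (F1) and (F2) repeatedly.

For a word $x$, the color $\chi_1(x,z)$ determines the number of $s$ with $\mathrm{Sym}(x,z,s)$. This number is $x_z\ge1$ if $z$ is a position in the same copy, and $0$ otherwise. So for a tuple $\bar x$ of $B-1$ words from one copy, $\chi_{B-1}(\bar xz)$ determines whether $z$ is such a position and, if it is, the column at $z$. Hence $\chi_B(\bar x)$ determines the type of $\bar x$.

It follows that $\chi_{B+1}$ of a $B$-tuple determines whether the tuple is in $R$ and, if it is, its profile. After $B-1$ reductions, $\chi_{2B}(x)$ determines the set of profiles of the $R$-tuples beginning with $x$. Two more layers collect these sets along $\mathrm{Root}$. Thus $\chi_{2B+2}$ of a root determines the set that defines its copy. ∎

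### B.3 The Protocol

Alice knows $\mathcal S$ and Bob knows $\mathcal S'$. They simulate the network on $G(\mathcal S,\mathcal S')$. Call the nodes of the first copy and of the padding *left*, and the other nodes *right*.

Alice maintains the states of all tuples with at most $b$ right entries. Bob maintains those with at most $a$ left entries. A tuple maintained by both is *shared*. Because $a,b<B$, no tuple maintained by one player contains an $R$-tuple of the other. Both can therefore compute their initial states.

Each player's collection is closed under permuting and deleting entries, so only reductions require communication. Suppose Alice needs the aggregate at a tuple $\bar v$ of length at most $m-1$. She knows $T_\ell(\bar vz)$ unless $z$ is a right node and $\bar v$ has exactly $b$ right entries. In that case $\bar v$ has at most $m-1-b=a$ left entries. So $\bar v$ is shared, and Bob knows $T_\ell(\bar vz)$ for every right $z$. He sends

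$$
\mu\big(\{\!\{T_\ell(\bar vz):z\text{ right}\}\!\}\big),
$$

and Alice computes the aggregate. Bob's reductions are handled symmetrically.

The group $\Gamma=S_d\times S_d\times\mathrm{Sym}(\text{padding})$ acts by automorphisms and preserves the two sides, whatever $\mathcal S$ and $\mathcal S'$ are. Each message therefore depends only on the $\Gamma$-orbit of $\bar v$, and it is sent once per orbit. By Lemma B.1, the number $J$ of orbits of shared tuples satisfies

$$
J\le\nu^{(a-t)_++(b-t)_++o(1)}.
$$

Here the entries that are not words contribute a factor $(dq)^{O(1)}$; for padding entries, only the equality pattern matters.

The transcript has a fixed length of at most $2LcJ$ bits. Since $b\ge1$, Alice learns the output at $(r,r')$. By Lemma B.3, this output is $1$ exactly when $\mathcal S=\mathcal S'$.

The $2^{|\Pi|}$ inputs $(\mathcal S,\mathcal S)$ must have distinct transcripts. Otherwise some $(\mathcal S,\mathcal S')$ with $\mathcal S\ne\mathcal S'$ would produce the same transcript as $(\mathcal S,\mathcal S)$, and Alice would output $1$ on it. Hence $2LcJ\ge|\Pi|$. As $t\le b$, Lemma B.2 gives

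$$
Lc\ge n^{\,B-b-(a-t)_+-o(1)}.
$$

If $m\le2B-2$, then $a\le\min(b,B-2)\le t$, and the exponent is $B-\lfloor m/2\rfloor-o(1)$. If $m=2B-1$, then $b=B-1$ and $a-t=1/(B-1)$. ∎

## C Proof of Theorem 3.4: Color Refinement Needs Arity Four

Fix a fixed-precision network of arity $3$ and depth $L$. Constants in this appendix may depend on the network, but not on the parameter $N$ introduced below.

### C.1 Reduction to Sign Tests

For an integer $K$, define colors of pairs as follows. Let $\kappa_0(u,v)$ be the atomic type. Let $\kappa_{\ell+1}(u,v)$ consist of $\kappa_\ell(u,v)$ and the signs, in $\{-,0,+\}$, of all sums

$$
\Sigma_\alpha(u,v)=\sum_{z\in V}\alpha\big(\kappa_\ell(u,z),\kappa_\ell(v,z)\big).
$$

Here $\alpha$ ranges over all maps from pairs of possible values of $\kappa_\ell$ to $\{-K,\dots,K\}$. Each $\kappa_\ell$ takes values in a finite set independent of the graph. By induction, $\kappa_\ell(u,v)$ determines $\kappa_\ell(v,u)$ and $\kappa_\ell(u,u)$: swap the arguments of $\alpha$, or use an $\alpha$ that ignores its second argument.

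**Lemma C.1.** *For large enough $K$, the output at $(u,v)$ is determined by $\kappa_L(u,v)$.*

*Proof.* We show by induction that $\kappa_\ell(u,v)$ determines $T_\ell(u,v)$, $T_\ell(u)$ and $T_\ell()$, and that the state of a triple is determined by $\kappa_\ell$ on its pairs.

Updating a triple involves no aggregation. Given $\kappa_\ell(u,v)$, each aggregate needed for the other updates is taken over states that are functions of $(\kappa_\ell(u,z),\kappa_\ell(v,z))$. The rounded mean of a channel $y$ is determined by the signs of $\sum_z(y(z)-\theta)$ for finitely many rationals $\theta$. Its maximum is determined by the signs of sums of indicator functions. Clearing denominators gives a suitable $K$. ∎

### C.2 The Graphs

Let $\mathcal E=\{(a,b):1\le a<b\le N\}$. Take positive integers $w_1,\dots,w_N$ and $g=(g_e)_{e\in\mathcal E}$ such that $p=\sum_eg_e-1$ is prime. Partition the $p+1$ directions of the plane $\mathbb F_p^2$ into sets $S_e$ with $|S_e|=g_e$.

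The graph $H(g)$ has $N$ disjoint node classes $V_i=\mathbb F_p^2\times[w_i]$. The first coordinate of a node is its *point*. For $a<b$, a node of $V_a$ and a node of $V_b$ are adjacent when their points are distinct and the line through them has its direction in $S_{(a,b)}$. There are no other edges.

We use disjoint unions $H(g)\sqcup H(g')$ with the same $w$ and $p$. Give each pair of nodes $(u,v)$ a *label*:

- $\mathrm{id}$, if $u=v$;
- $\circ$, if they are distinct nodes at the same point of the same copy;
- $e\in\mathcal E$, if they are at distinct points of the same copy, in a direction from that copy's set $S_e$;
- $\times$, if they are in different copies.

Suppose first that $g'=g$, and let $(u,v)$ have label $e$. Let $n^e_{fh}$ count the points, in both planes, at which a further node would have label $f$ to $u$ and label $h$ to $v$. With $f,h$ ranging over $\mathcal E$, the counts are

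$$
\begin{array}{ll}
e\in\mathcal E:& n^e_{fh}=(g_f-[f{=}e])(g_h-[h{=}e]-[h{=}f])+[e{=}f{=}h](p-2),\\
& n^e_{\circ e}=n^e_{e\circ}=1,\qquad n^e_{\times\times}=p^2;\\[3pt]
e\in\{\mathrm{id},\circ\}:& n^e_{ff}=(p-1)g_f,\qquad n^e_{\circ\circ}=1,\qquad n^e_{\times\times}=p^2;\\[3pt]
e=\times:& n^e_{f\times}=n^e_{\times f}=(p-1)g_f,\qquad n^e_{\circ\times}=n^e_{\times\circ}=1.
\end{array}\tag{C.1}
$$

All other counts are zero. For the first formula, the points off the line through $u$ and $v$ correspond to ordered pairs of distinct directions, both different from that of the line. The line itself has $p-2$ further points.

### C.3 A Symbolic Run

We now treat $w$ and $g$ as variables and substitute $p=\sum_e g_e-1$. Order monomials lexicographically, with the variables in increasing significance

$$
w_1\prec\dots\prec w_N\prec g_{12}\prec g_{13}\prec\dots\prec g_{N-1,N}.
$$

We define a predicted value $\varphi_\ell(i,j,e)$ of $\kappa_\ell$ on pairs in $V_i\times V_j$ with label $e$. Let $\varphi_0$ be the atomic type. Given $\varphi_\ell$ and $\alpha$, form the polynomial

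$$
Q=c_0+\sum_{s=1}^Nw_s\sum_{f,h}\alpha\big(\varphi_\ell(i,s,f),\varphi_\ell(j,s,h)\big)\,n^e_{fh},\tag{C.2}
$$

where $f,h$ range over the labels other than $\mathrm{id}$. The double sum treats the nodes $z\in\{u,v\}$ as having label $\circ$ to themselves, and the integer $c_0$ corrects these at most two terms. It is bounded, and it depends only on whether $e=\mathrm{id}$ and on the values of $\varphi_\ell$ at

$$
(i,j,e),\ (j,i,e),\ (i,i,\circ),\ (i,i,\mathrm{id}),\ (j,j,\circ),\ (j,j,\mathrm{id}).
$$

Thus $Q$ evaluates to $\Sigma_\alpha$ on $H(g)\sqcup H(g)$ whenever the prediction $\varphi_\ell$ is correct. Define $\varphi_{\ell+1}$ by appending to $\varphi_\ell$, for each $\alpha$, the sign of the leading coefficient of $Q$. The zero polynomial has sign $0$.

**Lemma C.2.** *There are integers $C\ge2K$ and $\rho$, independent of $N$, with the following properties for all $\ell\le L$.*

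1. *Every coefficient of every $Q$ has absolute value at most $C$.*
2. *Replacing $a$ by $a+1$ does not change $\varphi_\ell(i,s,(a,b))$ if $a$ is at distance more than $\rho$ from each of $1,N,i,s,b$. The same holds with the roles of $a$ and $b$ exchanged.*

*Proof.* Every nonconstant monomial of $Q$ has the form $w_s\tau$, where $\tau$ is a monomial in $g$ of degree at most two. By (C.1), $n^e_{fh}$ is divisible by $g_f$ whenever $f\in\mathcal E\setminus\{e\}$, and likewise for $h$. So a pair $(f,h)$ contributes to $w_s\tau$ only if each of $f,h$ is $e$, $\circ$, $\times$, or an index occurring in $\tau$. There are at most $25$ such pairs. The coefficient of $\tau$ in $n^e_{fh}$ is bounded, and it depends only on the equality pattern among these labels and indices. This proves (1).

The same description shows, by induction on $\ell$, that each value of $\varphi_\ell$ is defined by first-order formulas over $([N],<)$ that do not depend on $N$. Here a label in $\mathcal E$ is represented by two variables, and each other label gets its own formula. The atomic type is definable. If $\varphi_\ell$ is definable, so is the coefficient of $w_s\tau$, since it depends on boundedly many values of $\varphi_\ell$. A monomial is described by at most five elements of $[N]$, and the monomial order is definable. Hence the sign of the leading coefficient is definable.

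We now use the standard Ehrenfeucht–Fraïssé analysis of linear orders [17, Chapter 3]. The truth in $([N],<)$ of a formula of quantifier rank $r$ depends only on the relative order of its arguments together with $1$ and $N$, and on their pairwise distances truncated at $2^r$. This gives (2). ∎

Fix $w_s=(C+1)^s$. A sum $c_0+\sum_sc_sw_s$ with integer coefficients bounded by $C$ in absolute value has the sign of its last nonzero coefficient. Each $Q$ is now a polynomial in $g$ alone, and the sign of its leading coefficient is unchanged.

### C.4 An Undetected Perturbation

For $e=\times$, equation (C.2) takes the form

$$
Q=c_1+(p-1)\big(\Lambda(g)+\Lambda'(g)\big).
$$

Here $c_1$ is independent of $g$, $\Lambda=\sum_sw_s\Lambda_s$, $\Lambda'=\sum_sw_s\Lambda'_s$, and

$$
\begin{aligned}
\Lambda_s(g)&=\sum_{f\in\mathcal E}\alpha\big(\varphi_\ell(i,s,f),\varphi_\ell(j,s,\times)\big)\,g_f,\\
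\Lambda'_s(g)&=\sum_{f\in\mathcal E}\alpha\big(\varphi_\ell(i,s,\times),\varphi_\ell(j,s,f)\big)\,g_f.
\end{aligned}
$$

The form $\Lambda$ comes from the copy containing $u$, and $\Lambda'$ from the copy containing $v$. Call a test $(\ell,\alpha,i,j)$ with $\ell<L$ *critical* if $\Lambda+\Lambda'$ is the zero form. By the choice of $w$, a critical test has $\Lambda_s=-\Lambda'_s$ for every $s$.

**Lemma C.3.** *If $N$ is a sufficiently large multiple of $3$, there is a nonzero $\delta\in\mathbb Z^{\mathcal E}$ such that $\sum_e\delta_e=0$ and $\Lambda(\delta)=\Lambda'(\delta)=0$ for every critical test.*

*Proof.* Assume $N/3>\rho$. We look for $\delta$ supported on the rectangle

$$
A=\{(a,b):a\le N/3,\ b>2N/3\}.
$$

There are $O(N)$ critical tests with $|i-j|\le2\rho$. Impose $\Lambda(\delta)=0$ for each of them.

Now consider a critical test with $|i-j|>2\rho$, and fix $s$. The coefficient of $g_{ab}$ in $\Lambda_s$ is a function of $\varphi_\ell(i,s,(a,b))$. Since $\Lambda_s=-\Lambda'_s$, it is also a function of $\varphi_\ell(j,s,(a,b))$.

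No index is within $\rho$ of both $i$ and $j$. Applying Lemma C.2(2) to whichever of the two is farther from $a$, we see that this coefficient is unchanged by a step $a\mapsto a+1$ inside $A$, unless $a$ is within $\rho$ of $1$, $N$ or $s$. The same holds for $b$.

Cutting $A$ at these exceptional steps divides it into $O(\rho^2)$ boxes, on each of which the coefficients of $\Lambda_s$ are constant. The boxes depend on $s$ but not on the test. For every $s$, require $\delta$ to sum to zero on each of its boxes. These $O(N)$ equations give $\Lambda(\delta)=0$ for all remaining critical tests, and they imply $\sum_e\delta_e=0$.

We have imposed $O(N)$ homogeneous integer equations on $N^2/9$ unknowns. For large $N$ they have a nonzero integer solution. Finally, $\Lambda'=-\Lambda$ for every critical test. ∎

### C.5 Completing the Proof

Fix such $N$ and $\delta$. Given finitely many nonzero polynomials in $g$, we can choose the coordinates of $g$ successively, each sufficiently large, so that every polynomial takes the sign of its leading coefficient. Make this choice for all nonzero polynomials appearing in the next two steps; they form a finite list that is already determined. Also ensure that $g+\delta$ is positive, and choose the last coordinate so that $p$ is prime. Put

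$$
G_0=H(g)\sqcup H(g),\qquad G_1=H(g)\sqcup H(g+\delta).
$$

**The network cannot detect the perturbation.** We show by induction that $\kappa_\ell$ agrees with $\varphi_\ell$ on both graphs for $\ell\le L$. This is clear for $\ell=0$.

For a pair inside one copy, $\Sigma_\alpha$ equals $Q(g)$ or $Q(g+\delta)$. As polynomials in $g$, these have the same leading term. For a pair in different copies,

$$
\Sigma_\alpha=c_1+(p-1)\big(\Lambda(g)+\Lambda'(g)+\eta\big),\qquad \eta\in\{0,\Lambda(\delta),\Lambda'(\delta)\}.
$$

If the test is critical, then $\eta=0$. Otherwise $\Lambda+\Lambda'$ is a nonzero linear form, and adding the constant $\eta$ does not change the leading term. In every case $\Sigma_\alpha$ has the predicted sign, which completes the induction.

**Color refinement detects it.** A node in class $V_b$ of $H(g)$ has degree $(p-1)\Delta_b(g)$, where

$$
\Delta_b(g)=\sum_{s\ne b}w_sg_{bs}
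$$

and we write $g_{bs}=g_{sb}$. The linear forms $\Delta_b$ have distinct supports. So the polynomials

$$
\Delta_b(g+\varepsilon\delta)-\Delta_{b'}(g+\varepsilon'\delta),\qquad b\ne b',\quad\varepsilon,\varepsilon'\in\{0,1\},
$$

are nonzero. By our choice of $g$, the degree of a node in $G_1$ therefore determines the index of its class.

Pick $(a,b)$ with $\delta_{ab}\ne0$, and let $u,u'$ be corresponding nodes of $V_a$ in the two copies. In $G_1$, they have

$$
w_b(p-1)g_{ab}\qquad\text{and}\qquad w_b(p-1)(g_{ab}+\delta_{ab})
$$

neighbors of class index $b$, respectively. Their multisets of neighbor degrees thus differ. Two rounds of color refinement separate them, and by (F1) and (F2) so does $\chi_D$ for every $D\ge3$.

A matching network must therefore output $0$ at $(u,u')$ in $G_1$. It must output $1$ in $G_0$, where swapping the copies is an automorphism. But in both graphs $\kappa_L(u,u')=\varphi_L(a,a,\times)$, so by Lemma C.1 the two outputs are equal. This contradiction proves the theorem. ∎
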